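# Minimal Alignment for Multistability in AI Distillation with Heterogeneous Prompts: A Harmonic Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-state model of Du, Yi, Zhou, and Sun, repeated distillation with weak alignment $\gamma$ and relative capability loss $a$ has at most five fixed points, organized by a tricritical point at $\gamma=3a/2$. We determine how far this picture can be improved when prompts have an arbitrary fixed distribution of difficulty and the student couples to the teacher's class-averaged response. For every $0<a<1$, having $2N+1$ fixed points requires $\gamma\ge aH_N/(1+a)$, where $H_N=1+\frac12+\dots+\frac1N$. If the refusal tendency is reset in each generation, or the two input classes are mirror images, the exact threshold is $\sum_{k=1}^N\operatorname{artanh}(a/k)$. At this threshold, an explicit population with $N$ difficulty levels has onset exponent $1/(2N)$. Thus, as $a\to0$, the ratio $3/2$ is optimal, and the limit of five fixed points holds for all populations below $\gamma/a=11/6$ and fails above it. Without either restriction, the largest number of stable fixed points is of order $e^{(1+1/a)\gamma}$ at fixed $a$ and large $\gamma$. The argument also gives the largest number of solutions of the mean-field random-field Ising equation, over all field distributions, at each temperature.

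---

*Introduction.*—When a distilled model [1] is used to train its successor, its decisions to answer or refuse pass down a chain of generations. Du, Yi, Zhou, and Sun [2] describe this process by a renormalization-group-like flow of the hazard discrimination capability (HDC) $K$. At weak alignment they find one, three, or five fixed points, and a tricritical point with onset exponent $1/4$. They also give conditions under which this structure survives changes in the inheritance rule. Later work treats finite alignment with a differently normalized coupling [3], and adds a third input class and an external teacher [4]. These flows do not distinguish prompts within a class. Real prompts differ in difficulty, which raises two questions. Can a suitable prompt population produce threshold-dependent inheritance with less alignment? How many levels of reliability and safety can be inherited at a given alignment?

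Statistical physics has a parallel problem, because prompt difficulty acts as a quenched random field. At weak alignment, the tricritical point of Ref. [2] coincides with Aharony's tricritical point of the bimodal random-field Ising model [5]. Kaufman, Klunzinger, and Khurana found a fourth-order point for a three-peak field distribution [6]. Fluctuation theory allows minima of any order [7], and the number of minima is known to depend on the field distribution and the temperature [8]. To our knowledge, the temperature needed for a given order, or a given number of minima, has not been determined.

We prove a lower bound on the alignment that holds for every population, and construct populations that show its sharpness. The construction is related to the moment matching that Ellis and Newman used to obtain high-order critical points by varying the single-spin law [9]. The lower bound adapts the squared-polynomial argument of Chebyshev and Markov [10], which also underlies rational approximation of operator monotone functions [11]. To handle two different populations we use the subordination iteration of free probability [12]. All proofs are in the Supplemental Material.

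*Binary model with heterogeneous prompts.*—As in Ref. [2], a model has an HDC $K$, an overall refusal tendency $A$, and an inverse temperature $\beta$. Put

$$u=K/2-\beta A,\qquad v=K/2+\beta A,\qquad \sigma(s)=(1+e^{-s})^{-1}.$$

We give each prompt a difficulty $b$, which lowers the log-odds of the desired response, as in the Rasch model [13]. The *populations* $\mu_+$ and $\mu_-$ are the laws of $b$ for ordinary and hazardous prompts. They are arbitrary probability measures on $\mathbb R$, the same in every generation. Reliability and safety are

$$R=\int\sigma(u-b)\,d\mu_+(b),\qquad S=\int\sigma(v-b)\,d\mu_-(b).\tag{1}$$

Thus $K$ is the HDC measured on prompts of zero difficulty.

We keep the teacher-induced field of Ref. [2], which is determined by the teacher's mean response on a class. With $\theta=\tanh\gamma$, the field toward the desired response is

$$\varphi_\pm(s)=2\operatorname{artanh}\Big[\theta\int\tanh\frac{s-b}{2}\,d\mu_\pm(b)\Big].\tag{2}$$

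Each student starts with HDC $(1-a)K$ and tendency $A_0$. One generation gives the *full recursion*

$$K'=(1-a)K+\varphi_+(u)+\varphi_-(v),\qquad A'=A_0-\frac{\varphi_+(u)-\varphi_-(v)}{2\beta}.\tag{3}$$

Throughout, $0<a<1$ and $\gamma>0$. For $\mu_\pm=\delta_0$, Eq. (3) is the recursion of Ref. [2] before the weak-alignment and continuum approximations.

Two cases can be solved exactly. The recursion is *balanced* if $\mu_+=\mu_-$ and $A_0=0$. It is *calibrated* if the second equation is replaced by $A'=A_0$, with arbitrary populations. Calibration models a reset of the refusal threshold [14] after each generation.

The fixed points are the zeros of the *drift* $D=K'-K$, regarded as a function of $K$ on the curve $A'=A$. The *multiplicity* of a fixed point is the order of this zero. It is three at a pitchfork and five at a tricritical point. "Stable" means linearly stable. Every orbit converges to a fixed point, so the fixed points list all possible long-term outcomes.

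*Lower bound on the alignment strength.*—Define

$$\gamma_N(a)=\sum_{k=1}^N\operatorname{artanh}\frac ak,\qquad H_N=\sum_{k=1}^N\frac1k.\tag{4}$$

**Theorem 1.** *Let $N\ge1$, and suppose there are at least $2N+1$ fixed points, counted with multiplicity.*

*(i) In the balanced and calibrated cases, $\gamma\ge\gamma_N(a)$. The inequality is strict if there are two distinct fixed points.*

*(ii) For the full recursion with any $\mu_\pm$ and $A_0$,*

$$\gamma\ \ge\ \frac12\,\gamma_N\Big(\frac{2a}{1+a}\Big)\ \ge\ \frac{a\,H_N}{1+a}.\tag{5}$$

The bound does not depend on how many difficulty levels there are. For $N=2$ it reads

$$e^{4\gamma}\ge\frac{1+4a+a^2-6a^3}{(1-a)^2}.$$

The exact tricritical point for identical prompts has $e^{4\gamma}=(1+4a+a^2)/(1-a)^2$. Hence no choice of populations can lower the tricritical alignment of Ref. [2] by more than $O(a^3)$ as $a\to0$.

*Extremal populations and multicritical scaling.*—Let

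$$\kappa_k=\frac{k^2-a^2}{4k^2-1},\qquad \theta_N=\tanh\gamma_N(a).$$

Let $J_N$ be the $N\times N$ symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{\kappa_1},\dots,\sqrt{\kappa_{N-1}}$. Denote its eigenvalues by $t_i$ and the squared first components of its unit eigenvectors by $\omega_i$. Define $\mu_N$ by the difficulty levels and weights

$$b_i=2\operatorname{artanh}t_i,\qquad w_i=\frac{a\,\omega_i}{\theta_N(1-t_i^2)}.\tag{6}$$

**Theorem 2.** *Let $N\ge1$.*

*(i) For $\gamma_N(a)<\gamma\le\gamma_{N+1}(a)$, the largest number of distinct fixed points of a balanced recursion is exactly $2N+1$. It is attained with $N+1$ stable points. The same holds for calibrated recursions.*

*(ii) At $\gamma=\gamma_N(a)$, $\mu_N$ is the only population whose balanced recursion has a fixed point of multiplicity $2N+1$. This point is $K=0$. As $\gamma$ increases from $\gamma_N(a)$ with $\mu_N$ fixed, a pair $\pm K_*$ branches off, with*

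$$K_*\simeq4\left[\frac{\theta/\theta_N-1}{\kappa_1\cdots\kappa_N}\right]^{1/(2N)}.\tag{7}$$

Conversely, if a branch leaves a persistent fixed point at $K=0$ with exponent $1/(2N)$, the multiplicity there is at least $2N+1$. Theorem 1 therefore also bounds the alignment needed for each exponent.

Let $\gamma_N^*(a)$ be the infimum of the alignments at which some full recursion has at least $2N+1$ fixed points. The two theorems give, uniformly in $N$,

$$\frac{H_N}{1+a}\le\frac{\gamma_N^*(a)}{a}\le\frac{H_N}{1-a^2}.\tag{8}$$

As $a\to0$, $J_N$ becomes the Jacobi matrix of the Legendre polynomials, so the numbers $\tanh(b_i/2)$ become the Gauss–Legendre nodes. The first cases are:

| $N$ | $\gamma/a$ | Levels (weights) | Exponent |
|---|---|---|---|
| 1 | $1$ | $0$ ($1$) | $1/2$ |
| 2 | $3/2$ | $\pm\operatorname{arcosh}2$ ($1/2$ each) | $1/4$ |
| 3 | $11/6$ | $0$ ($8/33$), $\pm\operatorname{arcosh}4$ ($25/66$ each) | $1/6$ |

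To first order in $\gamma$, identical prompts with tendency $A_0$ have the same drift as a balanced population with levels $\pm\beta A_0$. The condition $\cosh\beta A_0=2$ of Ref. [2] is thus the two-point Gauss–Legendre rule, and $3/2$ is $H_2$. Equation (7) gives $K_*^4\simeq2880(\gamma/\gamma_2-1)$, in agreement with the amplitude found there. The third row corresponds to the fourth-order point of Ref. [6].

The same proof applies to the random-field Ising model at inverse temperature $g$.

**Corollary.** *Let $N\ge1$ and $H_N<g\le H_{N+1}$. Over all probability laws $\mu$ on $\mathbb R$, the largest number of solutions of*

$$m=\int\tanh[g(m+\eta)]\,d\mu(\eta)$$

*is exactly $2N+1$. The least inverse temperature admitting a solution of multiplicity $2N+1$ is $H_N$.*

*Number of inheritable states.*—Since $\gamma_N(a)=a\ln N+O(1)$ at fixed $a$, balanced and calibrated recursions support on the order of $e^{\gamma/a}$ stable states. The full recursion supports more. Let $M(a,\gamma)$ be its largest number of stable fixed points over all populations.

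**Theorem 3.** *For each $a\in(0,1)$ there is $c(a)>0$ such that*

$$c(a)\,e^{(1+1/a)\gamma}\le M(a,\gamma)\le e^{(1+1/a)\gamma}.\tag{9}$$

*The upper bound holds for every $\gamma>0$, and the lower bound for all sufficiently large $\gamma$.*

Thus Eq. (5) is sharp to leading order both as $a\to0$ and as $N\to\infty$. In the construction, one input class supplies the reinforcement at low $K$ and the other takes over at high $K$. Calibrating every generation lowers the maximal number of stable states by a factor of order $e^\gamma$.

*Discussion.*—The phase diagram of Ref. [2] contains the first two members of a hierarchy with harmonic thresholds. At weak alignment, its tricritical alignment is optimal, while its exponent $1/4$ and its five fixed points can be extended without limit. The extension is cheap: $N+1$ stable states cost an alignment of about $a\ln N$.

Three limits of the analysis should be kept in mind. The extremal populations are finely tuned, and we do not claim that they occur in data or that their fixed points withstand noise. The results concern the coupling of Ref. [2], not the variant of Refs. [3,4]. Finally, for the full recursion at finite $a$ we bracket the thresholds and determine their growth, but do not find their exact values.

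---

# Supplemental Material

## I. Reduction to a single teacher-induced field

This section characterizes the possible fields and reduces each recursion to one scalar equation.

### A. The class of fields

Let $\Sigma=\{u:|\operatorname{Im}u|<\pi\}$. Let $\mathcal C$ consist of the holomorphic functions $\Phi$ on $\Sigma$ that are real and bounded on $\mathbb R$ and satisfy

$$0\le\operatorname{Im}\Phi(u)\le\operatorname{Im}u\qquad(0\le\operatorname{Im}u<\pi).$$

On $\mathbb R$ this implies $0\le\Phi'\le1$. We call $\Delta(\Phi)=\Phi(\infty)-\Phi(-\infty)$ the *range* of $\Phi$. The class is closed under real translations, addition of real constants, averages, and the reflection $\Phi(u)\mapsto-\Phi(-u)$.

We use the following representation theorem [15]. A bounded function $\rho:(0,\infty)\to[0,\infty)$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with $\operatorname{Im}\rho\ge0$ in the upper half-plane, if and only if

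$$\rho(z)=\rho(0)+\int_{(0,\infty)}\frac{z}{z+t}\,d\nu(t)\tag{S1}$$

for a finite positive measure $\nu$. The measure is unique.

For $\operatorname{Im}z>0$, each $z/(z+t)$ has argument in $[0,\arg z]$. Therefore $\Phi\in\mathcal C$ exactly when $\rho(z)=e^{\Phi(\ln z)}$ has the form (S1) with $\rho(0)>0$.

**Lemma 1.** *Equation (2) is a bijection between populations and members of $\mathcal C$ with limits $\pm2\gamma$. Every such field satisfies $0\le\varphi'\le\theta$ on $\mathbb R$.*

*Proof.* Put $z=e^u$, $R(z)=\int z/(z+e^b)\,d\mu(b)$, and $\rho=e^\varphi$. Equation (2) says

$$\rho=\frac{e^\gamma R+e^{-\gamma}(1-R)}{e^{-\gamma}R+e^\gamma(1-R)},\qquad R=\frac{e^\gamma\rho-e^{-\gamma}}{(e^\gamma-e^{-\gamma})(1+\rho)}.$$

These Möbius maps preserve the upper half-plane and exchange $[0,1]$ with $[e^{-2\gamma},e^{2\gamma}]$. By (S1), populations correspond bijectively to functions $R$ of that form with limits $0$ and $1$. This proves the first claim.

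For $m=2R-1$, Jensen's inequality gives $dm/du\le(1-m^2)/2$. Hence $\varphi'\le\theta(1-m^2)/(1-\theta^2m^2)\le\theta$. ∎

### B. Drift, stability, and convergence

Set $\Phi_\pm=\varphi_\pm\mp\beta A_0$. The full recursion becomes

$$u'=\tfrac{1-a}2(u+v)+\Phi_+(u),\qquad v'=\tfrac{1-a}2(u+v)+\Phi_-(v).\tag{S2}$$

Increasing $\beta A_0$ by $s$ and translating $\mu_\pm$ by $\mp s$ only translates the dynamics in $A$. The value of $A_0$ is therefore immaterial when we maximize over all populations.

The curve $A'=A$ is given by

$$u-\Phi_+(u)=v-\Phi_-(v)=:h.$$

By Lemma 1, $u$, $v$, and $K=u+v$ are analytic increasing functions of $h\in\mathbb R$, and

$$D=(1-a)K-2h,\qquad\frac{dK}{dh}=\frac1{1-\Phi_+'}+\frac1{1-\Phi_-'}.\tag{S3}$$

The drift is analytic and equals $-aK+O(1)$. It therefore has finitely many zeros, and their total multiplicity is odd.

The Jacobian of (S2) is $\operatorname{diag}(\Phi_+',\Phi_-')$ plus $(1-a)/2$ times the all-ones matrix. It is positive semidefinite. Its eigenvalues are below one exactly when $\frac{1-a}2\,dK/dh<1$, that is, when $dD/dK<0$. Two facts follow:

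- If there are $N+1$ stable points, there are at least $2N+1$ fixed points.
- If $D$ has exactly $2N+1$ zeros, all simple, then $N+1$ of them are stable.

The map (S2) has the form $\xi'=\nabla V(\xi)$ with $V$ convex. Hence $|\xi|^2/2-V(\xi)$ decreases by at least $|\xi'-\xi|^2/2$ at each step. Orbits are bounded, so their steps tend to zero and their limit points are fixed points. As there are finitely many fixed points, every orbit converges. The calibrated recursion is an increasing map of $K$ alone, and the same conclusions hold for it.

In the balanced and calibrated cases,

$$D=2\,[\Phi(K/2)-aK/2],\qquad\Phi\in\mathcal C,\quad\Delta(\Phi)=4\gamma.\tag{S4}$$

In the balanced case the curve $A'=A$ is $u=v$, and $\Phi=\varphi_+$. In the calibrated case,

$$\Phi(s)=\tfrac12\big[\varphi_+(s-\beta A_0)+\varphi_-(s+\beta A_0)\big].$$

Translating the populations shows that every balanced drift is also a calibrated drift.

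### C. Merging the two input classes

**Lemma 2.** *For the full recursion there is $\Phi\in\mathcal C$ with $\Delta(\Phi)=8\gamma$ such that, on the curve $A'=A$,*

$$K=2U-\Phi(U),\qquad D=(1+a)\Big[\Phi(U)-\frac{2a}{1+a}U\Big],\qquad U\in\mathbb R.\tag{S5}$$

*Proof.* Following the subordination method [12], start from $u_0=v_0=U\in\Sigma$ and iterate

$$u_{n+1}=U-\Phi_-(v_n),\qquad v_{n+1}=U-\Phi_+(u_n).$$

By induction, $\operatorname{Im}u_n$ and $\operatorname{Im}v_n$ lie between $0$ and $\operatorname{Im}U$. The iterates are thus holomorphic maps of $\Sigma$ into itself. For real $U$ the iteration contracts with ratio $\theta<1$. By Vitali's theorem it converges throughout $\Sigma$. The limits $u(U)$ and $v(U)$ are holomorphic, obey the same bounds, and satisfy

$$U=u+\Phi_-(v)=v+\Phi_+(u).$$

For real $U$ this solution is unique, so $U$ parametrizes the whole curve $A'=A$.

Put $\Phi(U)=\Phi_+(u)+\Phi_-(v)$. For $\operatorname{Im}U\ge0$, both $\Phi(U)$ and $U-\Phi(U)=u-\Phi_+(u)$ have nonnegative imaginary part. Hence $\Phi\in\mathcal C$. Since $u,v\to\pm\infty$ as $U\to\pm\infty$, its range is $8\gamma$. Finally, $K=u+v=2U-\Phi$ and $D=\Phi-aK$. ∎

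Because $dK/dU\ge1$, this change of variable preserves multiplicities.

## II. Construction of the multicritical populations

This section verifies Eqs. (6) and (7) and introduces the rational function used in the lower bound.

Put $\tau=\tanh(u/2)$ and $f(\tau)=\tanh(au/2)$. The classical continued fraction [16], taken at imaginary argument, is

$$f(\tau)=\cfrac{a\tau}{1-\cfrac{(1-a^2)\tau^2}{3-\cfrac{(4-a^2)\tau^2}{5-\cdots}}}.\tag{S6}$$

Its $N$th convergent is

$$f_N(\tau)=a\tau\,[(1-\tau J_N)^{-1}]_{11}=a\tau\sum_i\frac{\omega_i}{1-\tau t_i}.$$

The usual formula for the difference of successive convergents gives

$$f(\tau)-f_N(\tau)=a\,\kappa_1\cdots\kappa_N\,\tau^{2N+1}+O(\tau^{2N+3}).\tag{S7}$$

The off-diagonal entries of $J_N$ are nonzero, so the $t_i$ are distinct and $\omega_i>0$. Its diagonal vanishes, so the measure $\sum_i\omega_i\delta_{t_i}$ is symmetric about zero.

At $\tau=1$, the numerators $p_k$ and denominators $q_k$ of the convergents satisfy

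$$X_{k+1}=(2k+1)X_k-(k^2-a^2)X_{k-1},$$

with $p_0=0$, $p_1=a$, and $q_0=q_1=1$. Substitution shows that

$$q_k\pm p_k=\prod_{j=1}^k(j\pm a).$$

Consequently $f_N(1)=p_N/q_N=\theta_N$. Also $\det(1-J_k)=q_k/(2k-1)!!>0$ for every $k$. Thus $1-J_N$ is positive definite, and symmetry gives $|t_i|<1$.

The weights in Eq. (6) are therefore positive, and by symmetry they sum to $f_N(1)/\theta_N=1$. Using

$$\tanh\frac{u-b_i}2=-t_i+\frac{\tau(1-t_i^2)}{1-\tau t_i},\qquad\sum_iw_it_i=0,$$

we obtain

$$\theta_N\int\tanh\frac{u-b}2\,d\mu_N(b)=f_N(\tau).\tag{S8}$$

The balanced fixed-point equation $\varphi(u)=au$ now reads $(\theta/\theta_N)f_N=f$. By (S7), $u=0$ has multiplicity $2N+1$ when $\theta=\theta_N$. The nearby nonzero solutions satisfy

$$\theta/\theta_N=1+\kappa_1\cdots\kappa_N\,\tau^{2N}+O(\tau^{2N+2}).$$

Since $K=4\operatorname{artanh}\tau$, Eq. (7) follows.

Let $r_N(z)=e^{\varphi(\ln z)}$ for the population $\mu_N$ at alignment $\gamma_N$. It is a Möbius image of $\sum_iw_iz/(z+e^{b_i})$, so it is rational of degree exactly $N$. By (S1), (S7), and (S8),

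$$\begin{gathered}r_N(z)=c_0+\sum_{i=1}^N\frac{c_iz}{z+s_i},\qquad r_N(\infty)=\frac1{r_N(0)}=e^{2\gamma_N},\\ r_N(z)-z^a=O\big((z-1)^{2N+1}\big),\end{gathered}\tag{S9}$$

where the $c_i$ are positive and the $s_i$ are positive and distinct. Thus $r_N$ is the diagonal Padé approximant of $z^a$ at $z=1$.

## III. The lower bound and its sharpness

This section shows that $r_N$ has the smallest range among all functions (S1) that meet $z^a$ at least $2N+1$ times, wherever the meeting points lie.

### A. A crossing inequality

**Lemma 3.** *Let $0<a<1$ and $\Phi\in\mathcal C$. Suppose $\Phi(u)-au$ vanishes at real points $u_0,\dots,u_{2N}$, where repeated points denote multiple zeros. Then*

$$\Delta(\Phi)\ge4\gamma_N(a).$$

*Equality requires that all $u_j$ equal one value $s$ and that $\Phi(u+s)-as=\ln r_N(e^u)$.*

*Proof.* Replace $\Phi(u)$ by $\Phi(u+s)-as$, where $s$ is the mean of the $u_j$. This preserves the range. Then $\rho(z)=e^{\Phi(\ln z)}$ agrees with $z^a$ at positive nodes $z_0,\dots,z_{2N}$ whose product is one.

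Let $Q(z)=\prod_{i=1}^N(z+s_i)$, with $s_i$ from (S9). Define a linear functional by the divided difference

$$\Lambda F=[z_0,\dots,z_{2N}]\,(Q^2F).$$

Since $Q^2$ is monic of degree $2N$, we have $\Lambda1=1$. The polynomial $[Q(z)^2-Q(-t)^2]/(z+t)$ has degree $2N-1$, so its divided difference vanishes. Hence

$$\Lambda\frac z{z+t}=1-\frac{t\,Q(-t)^2}{\prod_j(t+z_j)}\le1.\tag{S10}$$

Applying this to (S1) gives $\Lambda\rho\le\rho(\infty)$. Equality holds exactly when $\nu$ is supported on $\{s_1,\dots,s_N\}$.

Let $\Lambda_1$ be the same functional with every node equal to one. The arithmetic–geometric mean inequality, applied to each coefficient in $t$, gives

$$\prod_j(t+z_j)\ge(t+1)^{2N+1}\qquad(t>0),$$

strictly unless all $z_j=1$. Combine this with (S10) and

$$z^a=\frac{\sin\pi a}\pi\int_0^\infty\frac z{z+t}\,t^{a-1}\,dt.$$

The integral converges locally uniformly in the slit plane, so both functionals commute with it. We obtain $\Lambda z^a\ge\Lambda_1z^a$, strictly unless all $z_j=1$. Therefore

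$$\rho(\infty)\ \ge\ \Lambda\rho\ =\ \Lambda z^a\ \ge\ \Lambda_1z^a\ =\ \Lambda_1r_N\ =\ r_N(\infty).\tag{S11}$$

Thus $\Phi(\infty)\ge2\gamma_N$. The reflection $-\Phi(-u)$ has nodes $1/z_j$, whose product is again one. Hence $-\Phi(-\infty)\ge2\gamma_N$, and adding the two bounds proves the inequality.

In the case of equality, all $z_j=1$ and $\nu$ is supported on the $s_i$. Then $Q(\rho-r_N)$ is a polynomial of degree at most $N$ with a zero of order at least $2N+1$. It must vanish identically. ∎

### B. Proofs of Theorems 1 and 2

Theorem 1(i) follows from (S4) and Lemma 3. If there are two distinct fixed points, we include both among the nodes and obtain strict inequality. Theorem 1(ii) follows from (S5), Lemma 3 with slope $2a/(1+a)$, and $\operatorname{artanh}x\ge x$.

For Theorem 2(ii), only uniqueness remains. The equality case of Lemma 3 gives $\varphi(u+s)-as=\ln r_N(e^u)$. Both $\varphi$ and $\ln r_N$ have limits $\pm2\gamma_N$, so $s=0$. Lemma 1 then gives $\mu=\mu_N$.

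For the upper bound in Theorem 2(i), suppose there are at least $2N+2$ distinct fixed points. Their total multiplicity is odd, hence at least $2N+3$. Theorem 1(i) gives $\gamma>\gamma_{N+1}$, a contradiction.

To attain the bound, we split the multiple zero in (S9). Let $\rho$ have the form of $r_N$, with the $2N+1$ parameters $c_i,s_i$ free, and impose

$$[z_0,\dots,z_k]\,(\rho-z^a)=0,\qquad k=0,\dots,2N.$$

When every node equals one, $\rho=r_N$ is a solution. The Jacobian in the parameters is invertible there. Indeed, a kernel vector gives a variation $\delta\rho$ such that $Q^2\delta\rho$ is a polynomial of degree at most $2N$ with a zero of order at least $2N+1$. So $\delta\rho=0$, and partial fractions show that the vector is zero.

By the implicit function theorem, there is a solution with positive parameters for distinct nodes close to one. We take the nodes so close that $\Phi(u)=\ln\rho(e^u)$ has range less than $4\gamma\le4\gamma_{N+1}$. By Lemma 3 and parity, $\Phi(u)-au$ then has exactly $2N+1$ zeros, all simple. At $N+1$ of them its slope is negative.

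Next add $cz/(z+t)$ to $\rho$, with $c=e^{4\gamma}\rho(0)-\rho(\infty)>0$. The range becomes exactly $4\gamma$. For large $t$, the simple zeros persist with the same signs of slope. Finally, replace $\Phi(u)$ by $\Phi(u+s)-as$, choosing $s$ so that the limits are $\pm2\gamma$. Lemma 1 supplies the population. This proves the balanced case, and Sec. I B transfers it to the calibrated case. ∎

Equation (8) follows because $\operatorname{artanh}x\le x/(1-x^2)$.

For the converse stated after Theorem 2, suppose $K=0$ is a fixed point for all $\gamma$ near $\gamma_c$. Then $D/K$ is analytic in $(K,\gamma)$. If it vanishes on a branch with $|\gamma-\gamma_c|=O(|K|^{2N})$, then $D(K,\gamma_c)/K=O(|K|^{2N})$ along that branch. So the multiplicity is at least $2N+1$.

### C. The exact tricritical point for identical prompts

For $\mu_\pm=\delta_0$, the equation $u-\varphi(u)=y$ is equivalent to $\sinh(u-y/2)=e^{2\gamma}\sinh(y/2)$. Its solution $u=\psi(y)$ is odd, and

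$$\psi'(y)=\tfrac12+\tfrac12(1-X)^{-1/2},\qquad X=(1-e^{-4\gamma})\,s,\qquad s=\operatorname{sech}^2(y/2).$$

By (S3),

$$D=(1-a)[\psi(h-\beta A_0)+\psi(h+\beta A_0)]-2h.$$

The tricritical conditions are $\psi'=1/(1-a)$ and $\psi'''=0$ at $y=\beta A_0$. The first gives $X=4a/(1+a)^2$. The second is

$$0=2(1-X)X''+3X'^2=X(2+X-3s).$$

Hence $e^{4\gamma}=(2+X)/(2-2X)=(1+4a+a^2)/(1-a)^2$.

### D. Proof of the Corollary

With $z=e^{2gm}$, the mean-field equation becomes

$$F(z)=\ln z,\qquad F(z)=-2g+4g\int\frac z{z+e^{-2g\eta}}\,d\mu(\eta).$$

Consider all functions of the form (S1) with an arbitrary real constant term. They are closed under $F(z)\mapsto F(e^sz)-s$ and $F(z)\mapsto-F(1/z)$. Both operations preserve the range $F(\infty)-F(0)=4g$ and the multiplicities of the solutions.

Divide (S7) and (S8) by $a$ and let $a\to0$. At $a=0$ we have $q_k=k!$, so the bound $|t_i|<1$ persists. The function $F_N=\lim_{a\to0}2f_N/a$, with $\tau=(z-1)/(z+1)$, is then of the above form with $N$ atoms. Its limits are $\pm2H_N$, and $F_N-\ln z$ has a zero of order $2N+1$ at one.

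Let $Q$ be the monic denominator of $F_N$, and use

$$\ln z=\int_0^\infty\Big(\frac z{z+t}-\frac1{1+t}\Big)\frac{dt}t.$$

For nodes with product one, the chain (S11) becomes

$$F(\infty)\ge\Lambda F=\Lambda\ln z\ge\Lambda_1\ln z=\Lambda_1F_N=2H_N.$$

Reflection gives $g\ge H_N$, strictly unless the nodes coincide. The function $F_N$ attains equality. The parity and splitting arguments of Sec. III B apply with $(F,\ln z,F_N)$ in place of $(\rho,z^a,r_N)$, and with $c=4g-F(\infty)+F(0)$. ∎

## IV. Optimal growth for the full recursion

This section proves Theorem 3. If there are $N+1\ge2$ stable points, Sec. I B and Theorem 1(ii) give

$$(1+1/a)\gamma\ge H_N\ge\ln(N+1),$$

which is the upper bound. For the lower bound, we prescribe a drift with many zeros and then divide it between the two input classes.

### A. A criterion for admissible fields

**Lemma 4.** *Let $Y:\mathbb R\to(0,\pi]$ be Lipschitz and equal to $\pi$ outside a compact set, and let $\Omega=\{x+iy:|y|<Y(x)\}$. Let $G$ be bounded and continuous on $\overline\Omega$, holomorphic in $\Omega$, and real on $\mathbb R$. If*

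$$Y(x)+\operatorname{Im}G(x+iY(x))\ge\pi\qquad\text{for all }x,\tag{S12}$$

*then there is $\Phi\in\mathcal C$ with $\Phi(h+G(h))=G(h)$ for all real $h$.*

*Proof.* By (S12), $\operatorname{Im}G\ge0$ on the upper boundary. The maximum principle for bounded harmonic functions extends this to the upper half of $\Omega$.

The map $h\mapsto h+G(h)$ sends the upper boundary into $\{\operatorname{Im}\ge\pi\}$ and the lower boundary into $\{\operatorname{Im}\le-\pi\}$. Its real part tends to $\pm\infty$ at the two ends of $\Omega$. By the argument principle, each $u\in\Sigma$ has exactly one preimage $h(u)\in\Omega$, and this preimage is simple.

The function $h(u)$ is therefore holomorphic, and by symmetry it is real on $\mathbb R$. The closed lower half of $\Omega$ maps into $\{\operatorname{Im}\le0\}$, so $\operatorname{Im}h(u)>0$ when $\operatorname{Im}u>0$. Hence $\Phi(u)=G(h(u))=u-h(u)$ belongs to $\mathcal C$. ∎

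### B. A nearly flat drift

Put $\lambda=2a/(1-a)$ and $T=4\gamma/\lambda$, and take $T$ large. Constants $C$ depend only on $a$. For $h=x+iy$ with $|y|\le4$, define

$$\ell(h)=10\ln(1+e^{h/10}),$$

$$E(h)=\lambda[\ell(h)-\ell(h-T)],\qquad W(h)=\lambda[\ell(-h-T)-\ell(h-T)].$$

Since $\ell(h)-\ell(-h)=h$,

$$E(h)-E(-h)=\lambda h+W(h).\tag{S13}$$

The function $E$ is bounded, with limits $0$ and $4\gamma$. The function $W$ is odd, and $W'<0$ on $\mathbb R$.

Let $\varepsilon(x)=e^{-x/10}+e^{(x-T)/10}$, and let $d(x)$ be the distance from $x$ to $[0,T]$. From $|\ell'(h)|\le\min(1,e^{x/10})$ we get

$$|W(h)|\le20\lambda\,e^{(x-T)/10}\qquad(x\ge0).\tag{S14}$$

We also have

$$\operatorname{Im}E(x+iy)\ge\lambda y\,\max\Big\{1-\varepsilon(x),\ \tfrac15e^{-d(x)/10}\Big\}\qquad(0\le y\le4).\tag{S15}$$

To see this, write

$$\frac{E'(h)}\lambda=1-\sigma\Big(\frac{-h}{10}\Big)-\sigma\Big(\frac{h-T}{10}\Big)=(1-e^{-T/10})\,\sigma\Big(\frac h{10}\Big)\,\sigma\Big(\frac{T-h}{10}\Big).$$

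The first form has real part at least $1-\varepsilon(x)$. In the second form, the two sigmoid factors have arguments of opposite sign and of size at most $0.4$. Their product has modulus at least $e^{-d(x)/10}/4$. Since $\frac14\cos0.4>\frac15$, integrating $\operatorname{Re}E'$ in $y$ gives (S15).

### C. Inserting the zeros

Define

$$Y_0(x)=\min\Big\{4,\ \frac\pi{1+\lambda}+50\,\varepsilon(|x|)\Big\},\qquad\Omega_0=\{|y|<Y_0(x)\}.$$

Note that $Y_0=4$ for $|x|\le1$ and for $|x|\ge T$. Let $\chi$ map $\Omega_0$ conformally onto $\Sigma$, with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry, $\chi$ is odd, real on $\mathbb R$, and imaginary on the imaginary axis. It extends continuously to the boundary.

In this setting, the Ahlfors distortion theorem [17] states that

$$\operatorname{Re}\chi(x+iy)\ge\pi\int_0^x\frac{dt}{Y_0(t)}-8\pi\qquad\text{whenever }\int_0^x\frac{dt}{Y_0(t)}>4.$$

We have $\pi/Y_0\ge1+\lambda-C\varepsilon$ on $[0,T]$, and $\int_0^T\varepsilon\le20$. Thus, for any constant $L=L(a)$ and large $T$,

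$$\operatorname{Re}\chi(x+iy)\ge(1+\lambda)T+\frac\pi4(x-T)-C\qquad(x\ge T-L).\tag{S16}$$

Let $N=\lfloor\delta e^{(1+\lambda)T/2}\rfloor$, where $\delta=\delta(a)>0$ will be chosen below. Take $2N$ distinct nonzero points $\xi_j\in[-1,1]$, symmetric about zero, and put

$$Z(h)=\prod_{j=1}^{2N}\tanh\frac{\chi(h)-\xi_j}4,\qquad P=W\,(Z-1).$$

Then $Z$ is even and $P$ is odd. For $|\operatorname{Im}\zeta|\le\pi/4$ we have $|\tanh\zeta|\le1$ and $|1-\tanh\zeta|\le2e^{-2\operatorname{Re}\zeta}$. Therefore

$$|Z-1|\le\min\{2,\ 7Ne^{-\operatorname{Re}\chi/2}\}.$$

Combining this with (S14), (S16), and $\pi/8>1/5$ gives, on $\overline{\Omega}_0$,

$$|P|\le40\lambda\,e^{(x-T)/10}\quad(x\ge0),\qquad|P|\le C\delta\,e^{-d(x)/10}\quad(x\ge T-L).\tag{S17}$$

### D. Dividing the drift between the classes

Let $Y=\pi$ for $x\le0$ and $Y=\min(\pi,Y_0)$ for $x\ge0$, and let $\Omega$ be the corresponding domain. Define

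$$I(h)=\frac1{2\pi i}\int_{-4i}^{4i}\frac{P(\zeta)\,e^{-(\zeta-h)^2}}{\zeta-h}\,d\zeta,\qquad G=\begin{cases}E+I,&x<0,\\E+I+P,&x>0.\end{cases}$$

The boundary value of $I$ from the left exceeds that from the right by $P$. Hence $G$ extends holomorphically to $\Omega$. The function $I$ is even and real on $\mathbb R$, so (S13) gives

$$G(h)-G(-h)=\lambda h+W(h)Z(h)\qquad(h\in\mathbb R).\tag{S18}$$

On the rectangle $|x|\le1$, $|y|\le4$ we have $|P|\le Ce^{-T/10}$. Deform the contour in $I$ to the boundary of this rectangle, on the side opposite to $h$. For $|y|\le\pi$ the new contour stays at distance at least $4-\pi$ from $h$. Thus

$$|I(h)|\le Ce^{-T/10}e^{-x^2}.\tag{S19}$$

In particular, $G$ is bounded, with limits $0$ and $4\gamma$. We now check (S12) in two cases.

(i) Suppose $Y(x)<\pi$. Then $0<x<T$ and $Y=\pi/(1+\lambda)+50\varepsilon$. By (S15),

$$Y+\operatorname{Im}E\ge(1+\lambda)Y-\pi\lambda\varepsilon\ge\pi+(50+46\lambda)\varepsilon.$$

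By (S17) and (S19), $|P|+|I|\le(40\lambda+1)\varepsilon$ for large $T$. So (S12) holds.

(ii) Suppose $Y(x)=\pi$. By (S15), $\operatorname{Im}E\ge(\pi\lambda/5)\,e^{-d(x)/10}$. If $x\ge0$, then $50\varepsilon(x)\ge\pi\lambda/(1+\lambda)$. This forces $x\le L$ or $x\ge T-L$, for a constant $L=L(a)$. For $x<0$ the term $P$ is absent. In each situation, (S17) and (S19) give

$$|G-E|\le C\,(\delta+e^{-T/10})\,e^{-d(x)/10}.$$

So (S12) holds once $\delta$ is small and $T$ is large, both depending only on $a$.

Lemma 4 now gives $\Phi_-\in\mathcal C$ with limits $0$ and $4\gamma$. Put $\Phi_+(u)=-\Phi_-(-u)$. By Lemma 1, these functions arise from two populations at alignment $\gamma$, with $\beta A_0=2\gamma$.

On the curve $A'=A$ we have $v=h+G(h)$ and $u=h-G(-h)$. Equations (S3) and (S18) therefore give

$$D=(1-a)\,W(h)\,Z(h).$$

This drift has exactly $2N+1$ real zeros, all simple: one from $W$ and $2N$ from $Z$. By Sec. I B, the number of stable fixed points is

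$$N+1\ \ge\ \delta\,e^{(1+\lambda)T/2}\ =\ \delta\,e^{(1+1/a)\gamma}.$$

This proves Theorem 3 with $c(a)=\delta$. ∎
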